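\documentclass{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{stmaryrd}
\usepackage{tikz}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Honeycombs and a sharp cubic bound for optimal transport paths with capacity.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article studies how complicated, and how numerous, the optimal transport paths for the capacity induced cost $\mathbf{M}_{\alpha,c}$ of Sun and Xia can be. For $0<\alpha<1$, we prove that an optimal path joining $N$ points in the plane has at most $C(\alpha)N^3$ vertices, whatever the capacity and the masses, and that the order $N^3$ is attained. The lower bound comes from explicit sources and targets for which the set of all optimal paths is a Gelfand--Tsetlin polytope. In particular, there is a continuum of optimal paths for an open set of positions, and the largest possible dimension of the set of optimal paths is also of order $N^3$.
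\end{abstract}

\maketitle

\section{Introduction}
Ramified optimal transportation \cite{gilbert,xia2003} looks for the cheapest network that carries one measure to another, when it pays to move mass together. Let $\mu^-,\mu^+$ be finitely atomic measures of equal mass on $\mathbb{R}^2$. We call the $N$ points in the support of $\mu^+-\mu^-$ the \emph{terminals}. A \emph{transport path} is a compactly supported rectifiable $1$-current $T=\underline{\underline{\tau}}(M,\theta,\xi)$, with weight $\theta>0$ and direction $\xi$, such that $\partial T=\mu^+-\mu^-$. We write $Path(\mu^-,\mu^+)$ for the set of transport paths. The classical cost is $\mathbf{M}_\alpha(T)=\int_M\theta^\alpha\,d\mathcal{H}^1$, and throughout this article $0<\alpha<1$.

Continuing their work \cite{multipaths} on vehicles of limited capacity $c>0$, Sun and Xia \cite{SX} introduced the cost
$$
\mathbf{M}_{\alpha,c}(T):=c^\alpha\int_M H\left(\frac{\theta}{c}\right)d\mathcal{H}^1,
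\qquad H(\theta):=\lfloor\theta\rfloor+(\theta-\lfloor\theta\rfloor)^\alpha .
$$
Its minimizers in $Path(\mu^-,\mu^+)$ will be called \emph{optimal}. Sun and Xia study their existence and show that full loads travel along straight lines. In \cite[Example 4.4]{SX} they also find a cycle that cannot be removed by rerouting inside its own support, and they note that this does not decide whether the optimal path has a cycle.

Without capacity the picture is simple. A minimizer of $\mathbf{M}_\alpha$ is a forest with at most $N-2$ branch points, and there are finitely many minimizers; see \cite[Lemmas 3.4 and 3.7]{CMS} for integer masses. Uniqueness holds for a generic boundary in the sense of Baire \cite{CMS}, and for planar Steiner trees it holds for generic positions of the terminals \cite{IT}. With capacity, two partial loads may merge into a full load that splits again later, and the number of full loads tends to infinity as $c\to0$. This suggests the following question.

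\begin{problem}
Can the number of vertices of an optimal path be bounded in terms of $N$, uniformly in the capacity? How large can the set of optimal paths be?
\end{problem}

We answer both questions in the plane, up to a constant factor depending only on $\alpha$. \emph{The maximal number of vertices, the maximal number of independent cycles, and the maximal dimension of the set of optimal paths are all of order $N^3$} (Theorem \ref{thm: cubic} and Corollary \ref{cor: sharp}). The extremal examples are honeycombs. We determine all the optimal paths in these examples, and they form a Gelfand--Tsetlin polytope (Theorem \ref{thm: GT}).

The closest earlier results that we know are examples with a single cycle for other non-concave costs, due to Volz et al.\ \cite[Section 2.2]{volz} and to Brancolini and Wirth \cite[Remark 2.8]{BW}. Swanepoel \cite{swanepoel} bounds the number of Steiner points of shortest directed networks, which may have cycles but carry no weights. Balance of forces alone gives no bound, since weighted geodesic nets with three terminals can have arbitrarily many vertices \cite[Example 3.1.1]{NP}. The deformation of balanced honeycombs by inflating a hexagon, and their relation with Gelfand--Tsetlin patterns, are known from the work of Knutson and Tao \cite{KT}. What is new in Theorem \ref{thm: GT} is that such honeycombs are exactly the global minimizers of a transport problem.

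Section 2 collects preparatory facts. Section 3 solves the transport problem for the honeycomb configurations and derives the lower bounds. Section 4 proves the upper bound.

\section{Preliminaries}
Since $\mathbf{M}_{\alpha,c}(T)=c^\alpha\mathbf{M}_{\alpha,1}(T/c)$, we take $c=1$ from now on. We refer to \cite{simon} for currents, slicing and the flat norm, and we write $\mathbb{M}_h(T):=\int_M h(\theta)\,d\mathcal{H}^1$.

Call $h:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is increasing and $g(\theta):=h(\theta)-\theta$ is continuous, $1$-periodic, concave on $[0,1]$, and zero at $0$. The function $H$ is admissible, although it is not concave on $[0,\infty)$. An admissible $h$ satisfies $h(\theta)\ge\theta$ and is subadditive. Indeed, for $x,y\in[0,1]$ the inequality $g(x+y)\le g(x)+g(y)$ follows from the concavity of $g$ if $x+y\le1$, and from that of $g(1-\cdot)$ otherwise. Hence $\mathbb{M}_h$ is subadditive, which we use without comment whenever we add a segment to a path. We also have
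\begin{align}
H(\theta)-H(\theta-t)&\ge 1-(1-t)^\alpha &&\text{for } 0<t\le\min(\theta,1), \label{eqn: saving}\\
H(b+t)-H(b)&\le(2^\alpha-1)t^\alpha &&\text{for } 0<t\le b\le 1/2. \label{eqn: merging}
\end{align}
The first follows from $H(\theta-t)+1=H(\theta+1-t)\le H(\theta)+H(1-t)$, and the second from concavity on $[0,1]$.

We need the following consequence of a theorem of Chambolle, Ferrari and Merlet.

\begin{theorem}[{\cite[Theorem 1.2]{CFM}}]\label{thm: CFM}
Let $h:\mathbb{R}\to[0,\infty)$ be even, lower semicontinuous and subadditive, with $h(0)=0$ and $h(\theta)\ge|\theta|$. If $T$ is a rectifiable current with polyhedral boundary and $\mathbb{M}_h(T)<\infty$, then for every $\varepsilon>0$ there is a polyhedral current $P$ with $\partial P=\partial T$ and $\mathbb{M}_h(P)<\mathbb{M}_h(T)+\varepsilon$.
\end{theorem}

This applies to the even extension of any admissible function. We view a polyhedral $1$-current as a finite weighted directed graph, whose edges are segments that meet only at their endpoints. An edge is \emph{integer} if its weight is an integer, and \emph{fractional} otherwise. Writing $\mu^+-\mu^-=\sum_{i=1}^Nm_i\delta_{a_i}$, we set
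$$\Lambda:=\Big\{\sum_{i\in I}m_i: I\subseteq\{1,\dots,N\}\Big\}+\mathbb{Z}.$$
This set is locally finite, and $\Lambda=-\Lambda$. Let $\mathcal{G}$ be the set of finite graphs in $Path(\mu^-,\mu^+)$ with weights in $\Lambda$. The next proposition serves only to reduce our problem to graphs, and gives no control on their size. Its proof uses the density gap idea of Allard and Almgren \cite{AA}.

\begin{proposition}\label{prop: graphs}
The infimum of $\mathbf{M}_{\alpha,1}$ over $Path(\mu^-,\mu^+)$ equals its infimum over $\mathcal{G}$, and every optimal path belongs to $\mathcal{G}$.
\end{proposition}

\begin{proof}
Let $h$ be admissible and let $P\in Path(\mu^-,\mu^+)$ be a finite graph. If its fractional edges contain a cycle, orient this cycle and add $t$ times it to $P$. The cost $\mathbb{M}_h$ is concave in $t$ until some weight reaches an integer. So we can reduce the number of fractional edges without increasing the cost, until they form a forest. Now delete one fractional edge, and sum the mass balance over one of the two trees so created. This shows that the deleted weight lies in $\Lambda$. With Theorem \ref{thm: CFM}, we conclude that $\inf_{Path}\mathbb{M}_h=\inf_{\mathcal{G}}\mathbb{M}_h$.

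Let $T$ be optimal. Choose a smooth $1$-periodic function $\chi\ge0$ with zero set $\Lambda$. On $(0,1)$ we have $H'\ge\alpha$ and $H''\le-\alpha(1-\alpha)$, so $h=H-\varepsilon\chi$ is admissible for small $\varepsilon>0$. Since $\mathbb{M}_h=\mathbb{M}_H$ on $\mathcal{G}$, the two costs have the same infimum. Thus $\mathbb{M}_h(T)\ge\mathbb{M}_H(T)$, and so $\theta\in\Lambda$ almost everywhere.

Fix a point $x_0$, and consider balls $B_r=B_r(x_0)$ that contain no terminal except possibly $x_0$. Let $F(r)$ be the cost of $T$ in $B_r$, and let $W(r)=\sum_{x\in M\cap\partial B_r}H(\theta(x))$. Comparison with the cone over the slice gives $F(r)\le rW(r)$ for almost every $r$, and the coarea formula gives
\begin{equation}\label{eqn: coarea}
\int_r^{r'}W\le F(r')-F(r).
\end{equation}
Hence $F(r)/r$ is nondecreasing. Let $\Theta$ be its limit at $0$. For almost every $r$, the number $W(r)$ is a finite sum of elements of $H(\Lambda\cap(0,\infty))$. Such sums form a locally finite set, so there is a least one, $\Theta'$, that exceeds $\Theta$. If $F(r)>\Theta r$ for all $r$, then $W\ge\Theta'$ almost everywhere and $F(r)\ge\Theta'r$, which is absurd. So for small $r$ we have $F(r)=\Theta r$, and equality holds in \eqref{eqn: coarea}. This means that $\xi$ is radial almost everywhere near $x_0$. The radial projection to the unit sphere then annihilates $T$ on each small annulus, so almost all slices have the same projection. Therefore $T$ is a finite sum of radial segments near $x_0$, and we conclude by compactness of the support.
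\end{proof}

\begin{lemma}\label{lem: basic}
An optimal path has the following properties.
\begin{itemize}
\item[(a)] It has no directed cycle.
\item[(b)] Its fractional edges form a forest whose leaves are terminals.
\item[(c)] At each point that is not a terminal, the sums of $H(\theta)\xi$ over the incoming edges and over the outgoing edges agree.
\item[(d)] If an incoming and an outgoing edge at a point both have weight at least $1$, then they have the same direction.
\end{itemize}
\end{lemma}

\begin{proof}
Subtracting a small multiple of a directed cycle lowers the cost. Along a cycle of fractional edges, the perturbation used above has strictly concave cost. This gives (a) and (b), since mass balance excludes other leaves. Moving the point gives (c). Finally, (d) follows by sending one unit along a chord that cuts the corner, as in \cite[Proposition 4.5]{SX}.
\end{proof}

By (c), an optimal path is straight at non-terminal points of degree $2$. Its \emph{vertices} are the terminals and the points of degree at least $3$, including the points where two segments cross.

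\section{Optimal transport paths indexed by Gelfand--Tsetlin patterns.}

\begin{definition}
Let $K\ge0$ and $n\ge1$. A \emph{pattern} is an array $x=(x^0,\dots,x^n)$, with rows $x^k\in\mathbb{R}^{K+k}$, such that
$$x^k_i\le x^{k-1}_i\le x^k_{i+1}\qquad\text{for } 1\le k\le n,\ 1\le i<K+k.$$
Given $\kappa\in\mathbb{R}^K$, $\lambda\in\mathbb{R}^{K+n}$ and $\nu\in\mathbb{R}^n$, the \emph{Gelfand--Tsetlin polytope} $GT(\lambda/\kappa,\nu)$ is the set of patterns with
$$x^0=\kappa,\qquad x^n=\lambda,\qquad \sum_ix^k_i-\sum_ix^{k-1}_i=\nu_k\quad\text{for }1\le k\le n.$$
\end{definition}

For $K=0$ these are the usual Gelfand--Tsetlin polytopes. We now describe the corresponding transport problem. Set
$$\sigma:=(4^{1-\alpha}-1)^{-1/2},\qquad L:=8\sigma+\frac{2}{\sigma(2^{-\alpha}-1/2)},$$
and let $\kappa$ and $\lambda$ have nondecreasing entries in $(-1,1)$. The measures $\mu^-$ and $\mu^+$ consist of the following atoms, where masses placed at the same point are added.
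\begin{itemize}
\item For $1\le k\le n$, two sources of mass $1/2$ at $p_k=(l_k,y_k)$ and $q_k=(r_k,y_k')$, where $-2<l_k<-1$, $1<r_k<2$ and $|y_k-kL|,\,|y_k'-kL|<2\sigma$.
\item For $1\le i\le K$, a source of mass $1$ with abscissa $\kappa_i$ and negative height.
\item For $1\le i\le K+n$, a target of mass $1$ with abscissa $\lambda_i$ and height greater than $(n+1)L$.
\end{itemize}
Define
\begin{equation}\label{eqn: nu}
\nu_k:=\frac{l_k+r_k}{2}+\frac{y_k'-y_k}{2\sigma}.
\end{equation}

For $x\in GT(\lambda/\kappa,\nu)$ we encode two consecutive rows by a zigzag, as in Kerov \cite{kerov}:
\begin{equation}\label{eqn: zigzag}
z_k(t):=h_k-\sigma\sum_i|t-x^k_i|+\sigma\sum_i|t-x_i^{k-1}|,\qquad l_k\le t\le r_k.
\end{equation}
All entries of $x$ lie in $(-1,1)$. By \eqref{eqn: nu}, the condition on the row sums therefore says exactly that the constant $h_k$ can be chosen so that the graph of $z_k$ joins $p_k$ to $q_k$. If $n_k(t):=\#\{i:x_i^k<t\}$, then
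\begin{equation}\label{eqn: slope}
z_k'=\sigma\big(1-2(n_k-n_{k-1})\big).
\end{equation}
The inequalities defining a pattern say that $n_k-n_{k-1}\in\{0,1\}$. So $z_k$ has slopes $\pm\sigma$, and $|z_k-kL|<4\sigma<L/2$.

Let $T_x$ be the sum of the following segments, all directed upward; see Figure \ref{fig: honeycomb}. The segments of each zigzag have weight $1/2$. Each entry $x_i^k$ contributes a vertical segment of weight $1$ and abscissa $x^k_i$, from the graph of $z_k$ to the graph of $z_{k+1}$. For $k=0$ this segment starts at the corresponding source, and for $k=n$ it ends at the corresponding target. By \eqref{eqn: slope}, the vertical segments carry a net unit out of each peak of a zigzag and into each valley. Hence $T_x\in Path(\mu^-,\mu^+)$.

\begin{figure}[h]
\centering
\begin{tikzpicture}
\foreach \t/\dx in {0.3/0, 0.6/5}{
\begin{scope}[xshift=\dx cm]
\draw (-1.5,0)--(0,1.5)--(1.5,0);
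\draw (-1.5,1.7)--(-\t,3.2-\t)--(0,3.2-2*\t)--(\t,3.2-\t)--(1.5,1.7);
\draw (-1.5,3.4)--(-0.9,4)--(-\t,3.1+\t)--(0,3.1+2*\t)--(\t,3.1+\t)--(0.9,4)--(1.5,3.4);
\draw[very thick] (0,1.5)--(0,3.2-2*\t) (-\t,3.2-\t)--(-\t,3.1+\t) (\t,3.2-\t)--(\t,3.1+\t);
\draw[very thick] (-0.9,4)--(-0.9,4.8) (0,3.1+2*\t)--(0,4.8) (0.9,4)--(0.9,4.8);
\foreach \y in {0,1.7,3.4}{\fill (-1.5,\y) circle (1.5pt) (1.5,\y) circle (1.5pt);}
\foreach \x in {-0.9,0,0.9}{\filldraw[fill=white] (\x,4.8) circle (2pt);}
\end{scope}}
\end{tikzpicture}
\caption{Two optimal paths for the same data, with $\alpha=1/2$, $K=0$, $n=3$. Thin edges have weight $1/2$. Thick edges have weight $1$ and are drawn shortened.}
\label{fig: honeycomb}
\end{figure}

\begin{theorem}\label{thm: GT}
If $GT(\lambda/\kappa,\nu)$ is non-empty, then $x\mapsto T_x$ is a homeomorphism from $GT(\lambda/\kappa,\nu)$ onto the set of all optimal paths from $\mu^-$ to $\mu^+$, equipped with the flat norm.
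\end{theorem}

\begin{proof}
Here $\Lambda=\frac12\mathbb{Z}$. By Proposition \ref{prop: graphs} it suffices to find the minimizers in $\mathcal{G}$. Let $T\in\mathcal{G}$, and write $\ell$ for the length and $\xi=(\xi_1,\xi_2)$ for the direction of an edge. The number $Y=\sum\theta\xi_2\ell$ is the integral of the height against $\mu^+-\mu^-$, so it does not depend on $T$. We have
\begin{equation}\label{eqn: excess}
\mathbf{M}_{\alpha,1}(T)-Y=\sum_{\text{all edges}}\lfloor\theta\rfloor(1-\xi_2)\,\ell+\sum_{\text{fractional edges}}\Big(2^{-\alpha}-\frac{\xi_2}{2}\Big)\ell .
\end{equation}
The vector $(\frac1{2\sigma},\frac12)$ has length $2^{-\alpha}$. Hence
\begin{equation}\label{eqn: CS}
2^{-\alpha}-\frac{\xi_2}{2}\ge\frac{|\xi_1|}{2\sigma},
\end{equation}
with equality only when $\xi$ is a positive multiple of $(\pm1,\sigma)$.

The graph of fractional edges has odd degree exactly at the $2n$ points $p_k,q_k$. So it contains $n$ edge-disjoint undirected paths that join these points in pairs. By \eqref{eqn: CS}, a path from $p_k$ to $q_k$ contributes at least $(r_k-l_k)/(2\sigma)$ to \eqref{eqn: excess}, and this number is less than $2/\sigma$. A path joining points with different indices is longer than $L-4\sigma$, so it contributes more than $(2^{-\alpha}-1/2)(L-4\sigma)>2/\sigma$. Therefore
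$$\mathbf{M}_{\alpha,1}(T)\ge Y+\sum_{k=1}^n\frac{r_k-l_k}{2\sigma}.$$
Equality holds if and only if all edges are directed upward, the integer edges are vertical, and the fractional edges have weight $1/2$ and form the graphs of $n$ functions $z_k$ with slopes $\pm\sigma$, the $k$-th joining $p_k$ to $q_k$. Every $T_x$ has these properties, so every $T_x$ is optimal.

Conversely, suppose that equality holds for $T$. For $0\le k\le n$, let $x^k$ list, in increasing order and with multiplicity, the abscissas of the vertical edges at height $(k+\frac12)L$. Then $x^0=\kappa$ and $x^n=\lambda$. For almost every $t$, mass balance in the half-strip $(-\infty,t)\times((k-\frac12)L,(k+\frac12)L)$ gives
$$n_k(t)-n_{k-1}(t)=\begin{cases}0&\text{if }t<l_k,\\ \frac12-\frac{z_k'(t)}{2\sigma}&\text{if }l_k<t<r_k,\\ 1&\text{if }t>r_k.\end{cases}$$
So $x$ is a pattern, and \eqref{eqn: slope} holds. Thus $z_k$ has the form \eqref{eqn: zigzag}, and its endpoints force the required row sums. Hence $x\in GT(\lambda/\kappa,\nu)$ and $T=T_x$.

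This also shows that $T_x$ determines $x$. Finally, $T_x$ is a sum of a fixed number of weighted segments whose endpoints depend continuously on $x$, and the polytope is compact.
\end{proof}

The resulting non-uniqueness cannot be removed by moving the terminals slightly.

\begin{corollary}\label{cor: open}
Let $n\ge3$, and consider $2n$ sources of mass $1/2$ and $n$ targets of mass $1$. For all positions of these terminals in a non-empty open subset of $(\mathbb{R}^2)^{3n}$, the set of optimal paths is homeomorphic to a convex polytope of dimension $(n-1)(n-2)/2$.
\end{corollary}

\begin{proof}
Take $K=0$. The pattern $x^k_i=(2i-k-1)/n$ satisfies all its inequalities strictly, and it has $\nu=0$. Let $\lambda=x^n$. Place the sources at $(\pm\frac32,kL)$ and the targets at $(\lambda_i,(n+2)L)$.

By \eqref{eqn: nu}, $D=\sum\lambda_i-\sum\nu_k$ is a linear function of the positions of the terminals, and it vanishes at this configuration. Its derivative under clockwise rotation about the origin is
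$$\sum_{k=1}^n\Big((n+2-k)L+\frac{3}{2\sigma}\Big)>0.$$
So every nearby configuration can be brought to $D=0$ by a small rotation, which preserves the transport problem. The linear map from arrays to pairs $(\lambda,\nu)$ is onto the hyperplane $\sum\lambda_i=\sum\nu_k$. Hence it is open onto this hyperplane, and its kernel has dimension $n(n+1)/2-(2n-1)=(n-1)(n-2)/2$. The polytope of the rotated configuration thus contains a pattern with strict inequalities, and has the dimension of this kernel. Now apply Theorem \ref{thm: GT}.
\end{proof}

These paths have at most of the order of $N^2$ vertices. Terminals of large mass give one more factor of $N$.

\begin{corollary}\label{cor: lower}
For each integer $s\ge1$ there are $\mu^-,\mu^+$ with at most $8s+2$ terminals such that the set of optimal paths has dimension at least $2s^3-2s$, and some optimal path has at least $4s^3$ vertices of degree $3$.
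\end{corollary}

\begin{proof}
Let $n=2s$ and $K=ns$. For each $t\in\{0,\dots,n-1\}$, choose integers $0=j^t_0\le j^t_1\le\dots\le j^t_n=s$ with increments $0$ or $1$. Then
$$x^k_i:=\frac{1}{n+1}\,\#\{t: i>ts+j^t_k\}$$
is a pattern. Its rows $\kappa=x^0$ and $\lambda=x^n$ do not depend on the choices, and each takes at most $n+1$ values, all in $[0,1)$. Let $\mathcal{P}$ be the convex set of all patterns with these two rows.

If $1\le u\le s$ and $u\le k<u+s$, we may choose $j^t_{k-1}=u-1$ and $j^t_{k+1}=u$. Changing $j_k^t$ from $u-1$ to $u$ then changes only the entry $x^k_{ts+u}$. Hence there are $ns^2=2s^3$ entries, in rows $1$ to $n-1$, that can be varied independently near any relative interior point of $\mathcal{P}$. Choose such a point $x$ at which each of these entries differs from every other entry, and let $\nu_k$ be the increments of its row sums. Then $GT(\lambda/\kappa,\nu)$ has dimension at least $2s^3-n$. Moreover $x^k_1\le\nu_k\le x^k_{K+k}$, so $|\nu_k|<1$.

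Apply Theorem \ref{thm: GT} with $p_k=(-\frac32,kL-\sigma\nu_k)$ and $q_k=(\frac32,kL+\sigma\nu_k)$, with all unit sources at one height and all targets at one height. There are at most $2n+2(n+1)$ terminals. Each of the $2s^3$ chosen entries gives a vertical edge of $T_x$ whose endpoints have degree $3$, and all these endpoints are distinct.
\end{proof}

\section{Number of vertices of optimal transport paths.}
We now show that every optimal path resembles those of Section 3: apart from $O(N)$ exceptions, its fractional edges form $O(N)$ zigzags. The cubic bound then follows by counting the full loads that reach each zigzag.

Let $T$ be optimal. Each connected component of $T$ is optimal for its own boundary, so we may and do assume that $T$ is connected. A vertex is \emph{special} if it is a terminal or meets at least three fractional edges, and \emph{ordinary} otherwise. By Lemma \ref{lem: basic}(b), the number $S$ of special vertices satisfies $S\le2N$.

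For $0<b<1$, define $\phi(b)\in(0,\pi/2)$ by
$$\cos\phi(b)=\frac{1+b^{2\alpha}-(1-b)^{2\alpha}}{2b^\alpha}.$$
This is the angle opposite to the last side in a triangle with sides $1$, $b^\alpha$ and $(1-b)^\alpha$. Since $\phi$ is continuous and tends to $\pi/2$ as $b\to0$, we have $\phi_0:=\inf_{0<b\le1/2}\phi(b)>0$.

\begin{lemma}\label{lem: local}
An ordinary vertex $v$ meets exactly two fractional edges, both of weight less than $1$, and one or two integer edges. The integer edges have a common direction $e(v)$, called the \emph{axis} of $v$. One of the following holds.
\begin{itemize}
\item[(a)] \emph{Crossing.} A segment of integer weight crosses a segment of weight $b<1$. The angle between their directions lies in $(0,\phi(b)]$.
\item[(b)] \emph{Merge.} Both fractional edges are incoming. They have weights $b$ and $1-b$, and their directions $\xi,\eta$ satisfy $e(v)=b^\alpha\xi+(1-b)^\alpha\eta$. Thus $\xi$ and $\eta$ lie on opposite sides of $e(v)$, at angles $\phi(b)$ and $\phi(1-b)$. The outgoing integer weight exceeds the incoming one, which may be zero, by $1$.
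\item[(c)] \emph{Split.} The same as (b), with incoming and outgoing exchanged.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k^-$ and $k^+$ be the sums of $\lfloor\theta\rfloor$ over the incoming and the outgoing edges. If both are positive, then by Lemma \ref{lem: basic}(d) exactly two edges have weight at least $1$, and they have the same direction. As $v$ has degree at least $3$, it must meet a fractional edge, and hence exactly two. So $|k^+-k^-|\le1$, and in all cases the edges of weight at least $1$ have a common direction $e$. Lemma \ref{lem: basic}(c) becomes
$$\sum_{\text{incoming}}(\theta-\lfloor\theta\rfloor)^\alpha\xi-\sum_{\text{outgoing}}(\theta-\lfloor\theta\rfloor)^\alpha\xi=(k^+-k^-)e.$$
If the fractional edges are both incoming or both outgoing, their fractional parts add up to $1$, and we obtain the relation in (b) or (c). Otherwise $k^+=k^-$, and the two fractional edges have the same fractional part and the same direction $\xi$. Then $\xi\ne\pm e$, because the degree is at least $3$. In every case the fractional edges are not parallel to $e$, so their weights are less than $1$.

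It remains to bound the angle in (a). For small $r$, let $x=v-re$ and $y=v+r\xi$. For $w$ near $v$, add to $T$ the current
$$\llbracket x,w\rrbracket-\llbracket x,v\rrbracket+b\llbracket w,y\rrbracket-b\llbracket v,y\rrbracket+(1-b)\llbracket w,v\rrbracket,$$
which has no boundary. The cost changes by at most $(e-b^\alpha\xi)\cdot(w-v)+(1-b)^\alpha|w-v|+o(|w-v|)$. Hence $|e-b^\alpha\xi|\le(1-b)^\alpha$, as required.
\end{proof}

The next lemma records two ways of rerouting a partial load.

\begin{lemma}\label{lem: reroute}
Let $c_0:=1-2^{\alpha-1}$.
\begin{itemize}
\item[(a)] If an edge from $u$ to $v$ has weight $b<1$, then every other directed path from $u$ to $v$ contains an edge of weight less than $1-b$.
\item[(b)] Let $[x,y]$ and $[x',y']$ be subsegments of two different edges of weight at most $1/2$, directed like those edges. Then
$$|x-x'|+|y-y'|\ge c_0\max(|x-y|,|x'-y'|).$$
\end{itemize}
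\end{lemma}

\begin{proof}
(a) Otherwise, move the mass $1-b$ from the path to the edge. This costs $1-b^\alpha$ per unit length on the edge. By \eqref{eqn: saving} it saves at least $1-b^\alpha$ per unit length on the path, which is longer.

(b) Let $d$ be the left side and $\ell$ the maximum. We may assume that $[x,y]$ has the smaller weight. Send all its mass along $x,x',y',y$ instead. By optimality and \eqref{eqn: merging},
$$\ell-d\le|x-y|\le d+(2^\alpha-1)\ell.\qedhere$$
\end{proof}

A \emph{corner} is a pair of consecutive edges around a vertex. It is a \emph{switch} if both edges are incoming or both are outgoing, and a \emph{passage} otherwise. A vertex of degree $1$ has one corner, which is a switch. Inspecting the three cases of Lemma \ref{lem: local}, we find the following.
\begin{itemize}
\item[(C1)] An ordinary vertex has exactly two passages. Each consists of a fractional edge and an integer edge.
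\item[(C2)] Let $v$ be an ordinary endpoint of a fractional edge $E$ of weight $b$. Exactly one of the two corners at $v$ containing $E$ is a switch. It lies on the side of $E$ to which $e(v)$ points if $v$ is the tail of $E$, and on the other side if $v$ is the head. Its second edge is integer if $v$ has degree $4$, and has weight $1-b$ if $v$ has degree $3$.
\end{itemize}

\begin{definition}
A fractional edge is \emph{turning} if its endpoints are ordinary and their axes point to opposite sides of it. Equivalently, its two switches lie on the same side. The face of the plane graph $T$ on that side is its \emph{inner face}. A turning edge is \emph{regular} if its inner face has no other switch and no special vertex.
\end{definition}

Let $E$ be a regular turning edge from $u$ to $v$, of weight $b$. The rest of the boundary of its inner face is a directed walk from $u$ to $v$, and hence a path by Lemma \ref{lem: basic}(a). By (C1), integer and fractional edges alternate along this path. By (C2), the path starts with a fractional edge exactly when $u$ has degree $3$, and that edge has weight $1-b$. The same holds at $v$.

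We call the fractional edges of this path that lie between two integer edges the \emph{children} of $E$. By Lemma \ref{lem: reroute}(a), there is at least one. A child has two passages on the same side, so it is turning. It has only one parent, because the face on that side determines $E$.

A \emph{chain} is a sequence $E_1,\dots,E_n$ of turning edges such that, for $j<n$, the edge $E_j$ is regular and $E_{j+1}$ is its only child. The following is the main estimate of this section.

\begin{proposition}\label{prop: chain}
Every chain has at most $n_0$ edges, where $n_0$ depends only on $\alpha$.
\end{proposition}

\begin{proof}
Let $E_j$ run from $u_j$ to $v_j$, with weight $b_j$ and length $\ell_j$. For $j<k$, the boundaries of the inner faces give directed paths $P_{jk}$ from $u_j$ to $u_k$ and $Q_{jk}$ from $v_k$ to $v_j$. Denote their lengths by $p_{jk}$ and $q_{jk}$. The path $P_{j,j+1}$ consists of one integer edge, preceded by an edge of weight $1-b_j$ if $u_j$ has degree $3$. Likewise, $Q_{j,j+1}$ consists of one integer edge, followed by an edge of weight $1-b_j$ if $v_j$ has degree $3$. We will compare $E_j$ with the directed path $P_{jk}E_kQ_{jk}$.

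\smallskip
\emph{Step 1: Angles.} After a reflection, the inner face of $E_1$ is on its left. This face is then on the right of $E_2$, so the inner face of $E_2$ is on its left, and so on. We describe directions by their polar angles. If $E_j$ has direction $\beta_j$, then by (C2) the axes of $u_j$ and $v_j$ have directions
$$\omega_j=\beta_j+\gamma_j,\qquad \omega_j'=\beta_j-\gamma_j',\qquad\text{where } 0<\gamma_j,\gamma_j'\le\phi(b_j).$$
Here $\gamma_j=\phi(b_j)$ if $u_j$ has degree $3$, and $\gamma'_j=\phi(b_j)$ if $v_j$ has degree $3$. Set $\Gamma_j:=\gamma_j+\gamma_j'\in(0,\pi)$.

If $u_j$ has degree $4$, then $P_{j,j+1}$ has direction $\omega_j$. If it has degree $3$, the first edge of $P_{j,j+1}$ has direction $\omega_j+\phi(1-b_j)$. By (C2) and Lemma \ref{lem: local}, the path then turns right by at most $\phi(1-b_j)$. In both cases all directions on $P_{j,j+1}$, including $\omega_{j+1}$, lie in $[\omega_j,\omega_j+\pi/2)$. Similarly, all directions on $Q_{j,j+1}$, including $\omega'_{j+1}$, lie in $(\omega_j'-\pi/2,\omega_j']$. These representatives of the angles are consistent: their difference $\omega_{j+1}-\omega'_{j+1}$ lies in $(0,2\pi)$, so it equals $\Gamma_{j+1}$. In particular, $\Gamma_j$ is nondecreasing.

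For $j<k$ we have $\omega_k<\omega_k'+\pi<\beta_j+\pi$. So the directions on $P_{jk}$ lie in $[\beta_j+\gamma_j,\beta_j+3\pi/2)$, and a symmetric statement holds for $Q_{jk}$. Projecting on the line of $E_j$, we get
\begin{equation}\label{eqn: projection}
\ell_j\le p_{jk}\cos\gamma_j+q_{jk}\cos\gamma_j'+\ell_k .
\end{equation}

\smallskip
\emph{Step 2: Weights.} Call $j$ \emph{bad} if $b_j\ge1/2$ and one of $u_j,v_j$ has degree $3$. If $j<k$ were consecutive bad indices, all weights on $P_{jk}E_kQ_{jk}$ would be at least $1-b_j$, contrary to Lemma \ref{lem: reroute}(a). So there is at most one bad index. After removing it, it suffices to bound chains with no bad index. In such a chain, every fractional edge of $P_{jk}$ or $Q_{jk}$ has weight $1-b_i>1/2$ for some $i\in J\cap[j,k)$, where
$$J:=\{j:b_j<1/2\}.$$
Lemma \ref{lem: reroute}(a) also gives $b_{j+1}<1-b_j$. So $J$ contains one of any two consecutive indices, and it suffices to bound $\#J$.

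Let $j<k$ be in $J$. Moving the mass $b_k$ from $P_{jk}E_kQ_{jk}$ to $E_j$ costs at most $b_k^\alpha\ell_j$ and saves at least $b_k^\alpha\ell_k$. Hence
\begin{equation}\label{eqn: decreasing}
\ell_k\le\ell_j.
\end{equation}

Next, suppose that for some $\delta>0$,
\begin{equation}\label{eqn: delta}
b_i\le b_j+\delta\qquad\text{for all } i\in J\cap[j,k].
\end{equation}
Move the mass $1-b_j$ from $P_{jk}E_kQ_{jk}$ to $E_j$, reversing the edges whose weight becomes negative. This costs $(1-b_j^\alpha)\ell_j$ on $E_j$ and at most $\ell_k$ on $E_k$. On the edges of $P_{jk}$ and $Q_{jk}$ with weight at least $1-b_j$, it saves at least $1-b_j^\alpha$ per unit length, by \eqref{eqn: saving}. Let $d_{jk}$ be the total length of their remaining edges. Each of these has weight $1-b_i$ with $b_j<b_i\le b_j+\delta$, so the saving per unit length on it is
$$(1-b_i)^\alpha-(b_i-b_j)^\alpha\ge1-b_i^\alpha-\delta^\alpha\ge1-b_j^\alpha-2\delta^\alpha .$$
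By optimality, $(1-b_j^\alpha)(p_{jk}+q_{jk}-\ell_j)\le\ell_k+2\delta^\alpha d_{jk}$. With \eqref{eqn: projection} and $C_1:=2/(1-2^{-\alpha})$, this gives
\begin{equation}\label{eqn: main}
(1-\cos\gamma_j)\,p_{jk}+(1-\cos\gamma_j')\,q_{jk}\le C_1(\ell_k+\delta^\alpha d_{jk}).
\end{equation}

\smallskip
\emph{Step 3: Small angles.} Fix $\gamma_0=\gamma_0(\alpha)>0$ such that $2\gamma_0\le\min(\phi_0,c_0/2)$ and
\begin{equation}\label{eqn: gamma0}
C_1(4\Gamma/c_0)^3<1-\cos(\Gamma/2)\qquad\text{for }0<\Gamma<2\gamma_0.
\end{equation}
We claim that at most three indices $j\in J$ have $\Gamma_j<2\gamma_0$. Suppose that $j_1<j_2<j_3<j_4$ are four of them. For $j\le j_4$ we have $\Gamma_j<\phi_0$, so $u_j$ and $v_j$ have degree $4$. Hence $P_{j_1j_4}$ and $Q_{j_1j_4}$ are segments made of integer edges, and $\Gamma_j$ has a constant value $\Gamma$ for $j\le j_4$.

Let $j<k$ be among the four indices. The segments $P_{jk}$, $E_k$ and $Q_{jk}$ make angles at most $\Gamma<1/4$ with $E_j$. So they project orthogonally onto three consecutive subsegments of $E_j$, and $\min(p_{jk},q_{jk})\le\ell_j$. The distances of $u_k$ and $v_k$ from $E_j$ are at most $\Gamma p_{jk}$ and $\Gamma q_{jk}$ respectively, and they differ by at most $\Gamma\ell_k$. Lemma \ref{lem: reroute}(b), applied to $E_k$ and its projection, gives $c_0\ell_k\le2\Gamma\min(p_{jk},q_{jk})+\Gamma\ell_k$. Hence
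$$\ell_k\le\frac{4\Gamma}{c_0}\min(p_{jk},q_{jk})\le\frac{4\Gamma}{c_0}\,\ell_j.$$
We use this three times, and then \eqref{eqn: main} with $\delta=1/2$ and $d_{j_1j_4}=0$, to obtain
$$\ell_{j_4}\le\Big(\frac{4\Gamma}{c_0}\Big)^3\min(p_{j_1j_2},q_{j_1j_2})\le\Big(\frac{4\Gamma}{c_0}\Big)^3\min(p_{j_1j_4},q_{j_1j_4})\le\Big(\frac{4\Gamma}{c_0}\Big)^3\frac{C_1\ell_{j_4}}{1-\cos(\Gamma/2)}.$$
This contradicts \eqref{eqn: gamma0}.

\smallskip
\emph{Step 4: Large angles.} After discarding an initial part of the chain that contains at most three elements of $J$, we have $\max(\gamma_j,\gamma_j')\ge\gamma_0$ for all $j\in J$. Let $c_1:=1-\cos\gamma_0$, and fix $\delta=\delta(\alpha)>0$ with $C_1\delta^\alpha\le c_1/4$. Suppose that $j<k$ are in $J$ and satisfy \eqref{eqn: delta}. We claim that $\#(J\cap[j,k])\le n_1$ for some integer $n_1=n_1(\alpha)$.

By symmetry between the two sides, assume that $\gamma_j\ge\gamma_0$. Let $i$ be the least index in $(j,k)$ such that $v_i$ has degree $3$ and $b_i>b_j$. If there is none, set $i=k$ and $q_{kk}=0$. Let $Z:=p_{jk}+q_{ik}$. Then $d_{jk}\le Z$, and \eqref{eqn: main} gives
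$$c_1p_{jk}\le C_1\ell_k+c_1Z/4.$$
If $i<k$, then $i\in J$ and $\gamma_i'\ge\phi_0\ge\gamma_0$. The pair $(i,k)$ also satisfies \eqref{eqn: delta}, and $d_{ik}\le Z$. So
$$c_1q_{ik}\le C_1\ell_k+c_1Z/4,$$
and this is trivial if $i=k$. Adding the two inequalities, we get $p_{jk}\le Z\le4C_1\ell_k/c_1$.

Thus all edges $E_m$ with $m\in J\cap[j,k]$ start within distance $4C_1\ell_k/c_1$ of $u_k$. By \eqref{eqn: decreasing}, each has an initial subsegment of length $\ell_k$. By Lemma \ref{lem: reroute}(b), the pairs of endpoints of these subsegments are $c_0\ell_k$-separated in $\mathbb{R}^2\times\mathbb{R}^2$, for the sum of the two distances. They lie in a ball of radius $C(\alpha)\ell_k$, so the claim follows by comparing volumes.

Consequently, if $j\in J$ is followed by at least $n_1$ elements of $J$, then one of the next $n_1$ has weight greater than $b_j+\delta$. Since these weights lie in $(0,1/2)$, we conclude that $\#J\le n_1(1+1/(2\delta))$.
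\end{proof}

We count the chains by a discrete form of the Poincar\'e index formula, as in \cite{glass}.

\begin{proposition}\label{prop: turning}
There are at most $16n_0N$ turning edges.
\end{proposition}

\begin{proof}
Let $s(f)$ be the number of switches on the boundary walk of a face $f$. It is even, and it is non-zero by Lemma \ref{lem: basic}(a). Let $a$ be the number of passages at special vertices, and let $V$ be the number of vertices. There are twice as many corners as edges. By (C1) and Euler's formula,
$$\sum_fs(f)+2(V-S)+a=2(V+\#\{\text{faces}\}-2),\qquad\text{that is,}\qquad\sum_f(s(f)-2)+a=2S-4.$$
A face with $s(f)\ge4$ is the inner face of at most $s(f)\le2(s(f)-2)$ turning edges. A face with $s(f)=2$ is the inner face of at most one, and if that edge is not regular, the face has a passage at a special vertex. So the number $t_0$ of non-regular turning edges is at most $2(2S-4)\le8N$.

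Let $t_1$ and $t_2$ be the numbers of regular turning edges with one child and with several children. Parents are unique, so $t_1+2t_2\le t_0+t_1+t_2$, that is, $t_2\le t_0$. By Proposition \ref{prop: chain}, every turning edge starts a chain of at most $n_0$ edges that ends at one of the $t_0+t_2$ edges which are non-regular or have several children. A chain is determined by its last edge and its length. Hence there are at most $n_0(t_0+t_2)\le16n_0N$ turning edges.
\end{proof}

Consider the graph formed by the ordinary vertices and the non-turning fractional edges between them. We call its components \emph{tracks}. The fractional forest consists of fewer than $S$ arcs joining special vertices, and deleting an edge adds one component. So each track is a path, possibly a single vertex, and the number $R$ of tracks satisfies
\begin{equation}\label{eqn: tracks}
R\le S+16n_0N\le(2+16n_0)N.
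\end{equation}

\begin{lemma}\label{lem: track}
Along a track, merges and splits alternate, and they all have the same axis. If $e$ is the axis of any vertex of a track, then the track is the graph of a continuous function over a compact interval of the line $e^\perp$.
\end{lemma}

\begin{proof}
A track continues straight through each crossing, and its direction is preserved there. So the lemma is clear if all its vertices are crossings. Otherwise, the merges and splits alternate and divide the track into straight pieces. As no edge is turning, the axes along one piece all point to the same side of it. A merge and a split at the two ends of a piece of weight $b$ therefore have the same axis, because both axes make the angle $\phi(b)$ with the piece.

Call this common axis $e'$. The pieces have alternately the directions $\xi$ and $\eta$, where $e'=b^\alpha\xi+(1-b)^\alpha\eta$. At a crossing on a piece of direction $\xi$, the axis lies on the same side of $\xi$ as $e'$, at an angle at most $\phi(b)$. The same reasoning applies to $\eta$. So every axis $e$ on the track is a combination of $\xi$ and $\eta$ with positive coefficients. The track can be traversed with tangent vectors $\xi$ and $-\eta$, and their components along $e^\perp$ are non-zero and have the same sign.
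\end{proof}

\begin{theorem}\label{thm: cubic}
For $0<\alpha<1$ there is a constant $C(\alpha)$ with the following property. For every $c>0$ and all finitely atomic measures $\mu^-,\mu^+$ of equal mass on $\mathbb{R}^2$ with $N$ terminals, every $\mathbf{M}_{\alpha,c}$-optimal transport path has at most $C(\alpha)N^3$ vertices.
\end{theorem}

\begin{proof}
We bound the number of vertices on each track. For a unit vector $e$, let $R_e$ be the number of tracks that contain a merge or a split with axis $e$. By Lemma \ref{lem: track}, $\sum_eR_e\le R$.

First consider the vertices whose axis $e$ has $R_e=0$. Each of them lies on a segment of integer edges that joins two special vertices and has only crossings in its interior. These segments form a simple plane graph on the special vertices, so there are at most $3S$ of them. By Lemma \ref{lem: track}, each meets a given track at most once.

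Now fix $e$ with $R_e\ge1$, and regard it as the upward direction. The tracks that have a vertex with axis $e$ are disjoint graphs over compact horizontal intervals. As in \cite{GY}, they can be numbered so that the numbers increase upward along every vertical line. Indeed, suppose that the relation ``lies below'' had a cycle, and take a shortest one. It has at least three members, since disjoint graphs cannot exchange their order. Choose the member whose interval has the leftmost right endpoint. This endpoint lies in the intervals of both its neighbours in the cycle, so the member can be skipped, which is a contradiction.

The vertical lines through the special vertices contain at most $S$ points of each of these tracks. They cut the plane into at most $S+1$ open strips. Fix one strip. Let $I_k$ and $O_k$ be the total weights of the upward integer edges in this strip that end and start, respectively, on the $k$-th track. Each such edge joins two ordinary vertices with axis $e$, so it goes from one of the numbered tracks to a later one. Hence
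$$\sum_{i\le k}I_i\le\sum_{i<k}O_i.$$
The difference $O_i-I_i$ is the number of merges minus the number of splits with axis $e$ on the part of the $i$-th track in the strip. This part is connected. By Lemma \ref{lem: track}, the difference is at most $1$ for $R_e$ of the tracks, and it is zero for the others. Therefore
$$I_k\le\sum_{i<k}(O_i-I_i)\le R_e,\qquad O_k\le\sum_{i\le k}(O_i-I_i)\le R_e.$$
Every vertex with axis $e$ on the $k$-th track in the strip contributes at least $1$ to $I_k+O_k$. So there are at most $2R_e$ such vertices.

Summing over the strips and the directions, we see that each track has at most
$$3S+\sum_{e:\,R_e\ge1}\big(S+2(S+1)R_e\big)\le3S+(3S+2)R$$
vertices. Thus $T$ has at most $S+3SR+(3S+2)R^2$ vertices, and the theorem follows from $S\le2N$ and \eqref{eqn: tracks}.
\end{proof}

\begin{corollary}\label{cor: sharp}
Fix $0<\alpha<1$. Over all capacities and all planar data with at most $N$ terminals, each of the following quantities has a maximum of order exactly $N^3$ as $N\to\infty$:
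\begin{itemize}
\item[(a)] the number of vertices of an optimal path;
\item[(b)] the number of independent cycles in the support of an optimal path;
\item[(c)] the topological dimension, or the Hausdorff dimension, of the set of optimal paths in the flat norm.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{thm: cubic} and Corollary \ref{cor: lower} give (a). A simple plane graph with $V$ vertices has at most $3V$ edges. Its number of independent cycles is at least $\frac12\sum_v(\deg v-2)$, and here only terminals can have degree $1$. This gives (b).

For (c), there are countably many abstract directed graphs with $V\le C(\alpha)N^3$ vertices and weights in $\Lambda$. For each of them, the associated current is a locally Lipschitz function, in the flat norm, of the positions of the vertices in $\mathbb{R}^{2V}$. So the set of optimal paths has Hausdorff dimension at most $2C(\alpha)N^3$. The topological dimension is at most the Hausdorff dimension, and Corollary \ref{cor: lower} bounds it from below.
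\end{proof}

\begin{remark}
The proofs of Proposition \ref{prop: graphs} and Theorem \ref{thm: GT} apply unchanged when the terminals lie in a plane of $\mathbb{R}^m$, so the cubic lower bounds hold for every $m\ge2$. The upper bound uses planarity, and we do not know whether a bound independent of $c$ holds for $m\ge3$. In Corollary \ref{cor: open} the masses are fixed at $c/2$ and $c$, and we make no claim about generic masses.
\end{remark}

\end{document}
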